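\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\cK{\mathcal{K}}
\newcommand\cC{\mathcal{C}}
\newcommand\cE{\mathcal{E}}
\newcommand\cW{\mathcal{W}}
\newcommand\err{\operatorname{err}}
\newcommand\tr{\operatorname{tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Two models of benign overfitting for learned features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theory of double descent was developed to explain why trained networks can fit noisy data exactly and still predict well. We prove that they do in two models of two-layer ReLU networks with all weights learned: convolutional networks with many patches, and fully connected networks with many output heads. In both, the least norm interpolating network and the maximum margin network approach the Bayes predictor. The sample size may be any fixed power of the dimension above a natural threshold. The inputs need no symmetry or independent coordinates, the noise may depend on the input, and a logarithmic factor of over-parameterization can suffice. For each accuracy, the conclusion holds outside a bounded number of dyadic ranges of the sample size, and the bound does not depend on the dimension or the distribution.
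\end{abstract}

\section{Introduction}

The double descent curve of Belkin, Hsu, Ma and Mandal~\cite{BHMM} describes models whose risk falls again once they are large enough to interpolate their training data. Belkin, Hsu and Xu~\cite{BHX} derived this curve for least norm linear regression on many weak features. They contrasted features chosen at random, for which interpolation can be best, with features chosen ``presciently'', for which it need not be. A trained network is in neither situation. It chooses its features by looking at the noisy labels, and a wide network has enough freedom in that choice to encode all of them. The question behind the linear theory is whether the second descent survives this freedom, and whether it reaches the Bayes risk.

This article answers the question for networks whose units are weak and have many more outgoing than incoming weights. We prove a general theorem and apply it to two models. The first is a convolutional ReLU network with a dense read-out. The second is a fully connected ReLU network shared by many tasks. The estimators are the usual ones: minimize the Euclidean norm of all the weights, subject to interpolation or to unit margin. Neither estimator has a tuning parameter, and there is no upper limit on the width.

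The proof does not compute the risk. Fitting one more point costs more when that point was badly predicted. The cost of interpolation per sample is therefore at least a population quantity $J$ plus a multiple of the prediction error. The quantity $J$ is a bounded monotone function of the sample size, so it is nearly constant at almost every scale. Where it is nearly constant, the data can be interpolated at cost $J$ per sample, which leaves no room for prediction error. Peaks of the risk can thus occur at only boundedly many scales.

\subsection{Related and concurrent works}

For linear and kernel predictors, benign overfitting and multiple descent are well understood~\cite{BHX,BLLT,HMRT,LRZ,GMMM,Mis}. So are networks with frozen or linearized features~\cite{MZ,DLM}. The survey~\cite{BMR} explains these results by splitting the predictor into a simple part and a spiky part, and identifies the extension to nonlinear networks as a main challenge. Norms other than Hilbert norms are studied in~\cite{KZSS,WDY,KB,BS26}, with sharp results mainly for linear models with Gaussian or sub-Gaussian covariates.

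For networks with learned features, the closest results concern fully connected networks~\cite{FCB,KYS} and convolutional networks~\cite{CCBG,KCCG}. They use specific data models in which the dimension exceeds the sample size, so that the samples are nearly orthogonal. Several of them analyze gradient descent, which we do not. In one dimension, overfitting by least norm and maximum margin networks is not benign~\cite{JVS,KYS}, and experiments suggest the same in low dimension~\cite{Mal,KYS}. To our knowledge, the present results are the first to prove benign overfitting for these estimators on general data distributions with many more samples than dimensions. Our assumption on convolutional inputs is modelled on the isoperimetry assumption of Bubeck and Sellke~\cite{BS21}.

The tools are classical. Weight decay induces a convex norm on two-layer networks~\cite{NTS,Bach}, and minimizing such a norm amounts to learning a kernel~\cite{MP}. We also use Maurey's sampling argument~\cite{Pis}, passive-aggressive updates~\cite{Cra}, online-to-batch conversion~\cite{CCG}, and leverage sampling~\cite{SS}. Under a Gaussian ansatz, the formulas for kernel regression in~\cite{Sim,Mal} already tie overfitting to the decay of the spectral tail. Our argument gives a rigorous inequality of this kind for learned kernels.

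\section{Networks of weak units}

Let $(x,y)$ be a random pair with $y\in\R$ and $\E y^4\le1$, and let $f^*(x):=\E[y\mid x]$. We observe $n\ge3$ iid copies $(x_i,y_i)$. The population and empirical $L^2$ norms are $\|\cdot\|_2$ and $\|\cdot\|_n$, and $|\cdot|$ is the Euclidean norm. We measure a predictor by
\[
 \err(f):=\E\min\{(f(x)-f^*(x))^2,1\}.
\]
If $|y|\le1$, then $f$ clipped to $[-1,1]$ has excess squared risk at most $4\err(f)$. If $y=\pm1$, then the sign of $f$ has excess classification error at most $\sqrt{\err(f)}$.

A \emph{dictionary} is a family of maps $x\mapsto\varphi_w(x)\in\R^p$, indexed by a subset $\cW$ of the unit ball of $\R^q$. A \emph{unit} is a function $a\cdot\varphi_w$ with $|a|=1$. A network of width $m$ and its \emph{cost} are
\[
 f=\sum_{j=1}^m a_j\cdot\varphi_{w_j},\qquad \|f\|:=\sum_{j=1}^m|a_j| .
\]
Let $M$ be the infimum of the cost over networks of any width with $f(x_i)=y_i$ for all $i$. For a probability measure $\pi$ on $\cW$, put $K_\pi(x,x'):=\int\varphi_w(x)\cdot\varphi_w(x')\,d\pi(w)$. Bold letters denote Gram matrices on the sample.

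We use three assumptions, with parameters $\gamma$ and $\delta$.
\begin{description}
\item[(A1) Weak units.] There is a function $b$ with $\E b^2\le n$ such that $|\varphi_w|\le b$ and $|\varphi_w-\varphi_{w'}|\le b\,|w-w'|$. There are a subspace $V\subset L^2$ of dimension $k$ and a number $\kappa\ge1/n$ with
\[
 (1+k+qn\kappa)\log n\le\delta n
\]
and the following properties, where a bar denotes orthogonal projection onto $V$. Every $w$ has $\E|\varphi_w-\bar\varphi_w|^2\le1$. Every unit $u$ has $\|u-\bar u\|_2^2\le\kappa$. With probability at least $1-\delta$, every unit also has $\|u-\bar u\|_n^2\le\kappa$.
\item[(A2) Memorization.] With probability at least $1-\delta$, some $\pi_0$ satisfies $\mathbf K_{\pi_0}\succeq\gamma I$.
\item[(A3) Approximation.] Some network $f_0$ has $\|f_0\|^2\le\delta n$ and $\|f_0-f^*\|_2^2\le\delta$.
\end{description}
The main content of (A1) is that, apart from a fixed subspace, the variance $\kappa$ of a unit is small compared with $1/q$.

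\subsection{Prediction risk}

An \emph{octave} is an interval $[2^j,2^{j+1})$ with $j$ an integer.

\begin{theorem}\label{thm:main}
Let $\varepsilon,\gamma\in(0,1/2]$ and $\delta:=(\varepsilon\gamma)^{c_0}$, where $c_0$ is a large absolute constant. For every distribution and dictionary there is a set $\cE$, covered by at most $1/\delta$ octaves, with the following property. If $n\notin\cE$ and \textup{(A1)--(A3)} hold, then with probability at least $1-\varepsilon$:
\begin{enumerate}
\item[(i)] Every network with $\|f\|\le(1+\delta)M$ and $f(x_i)=y_i$ for all $i$ has $\err(f)\le\varepsilon$.
\item[(ii)] If $y\in\{\pm1\}$ and $|f^*|\le1-\gamma$, then every network with $\|f\|\le(1+\delta)M$ and $y_if(x_i)\ge1$ for all $i$ has $\err(f)\le\varepsilon$.
\end{enumerate}
\end{theorem}

The set $\cE$ cannot be removed from this theorem. The case $q=0$ includes ridgeless kernel regression, whose risk does have peaks~\cite{Mis}.

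\subsection{Proof of Theorem~\ref{thm:main}}

The notation $O(\cdot)$ hides factors polynomial in $1/\gamma$. Let $\rho$ be a large fixed power of $\varepsilon\gamma$, and set
\[
 \eta:=\rho^3,\qquad\lambda:=\eta^2,\qquad B:=\eta^{-32},\qquad\delta:=\eta^{33}.
\]
Assumption (A1) implies $n\ge1/\delta$. We prove the two parts in parallel. Let $Y:=\eta^{-2}$ in part (i) and $Y:=1$ in part (ii), and write $[t]$ for $t$ clipped to $[-Y,Y]$. Let $f^\circ(x)$ and $\sigma^2(x)$ be the conditional mean and variance of $[y]$ given $x$. In both parts,
\begin{equation}\label{eq:clip}
 \|f^\circ-f^*\|_2\le\|y-[y]\|_2\le\eta^2 .
\end{equation}

Let $F_w$ be the $n\times p$ matrix with rows $\varphi_w(x_i)$. Suppose that $\mathbf K=\sum_jt_jF_{w_j}F_{w_j}^\top$ with $t_j\ge0$, and that $v$ is in the range of $\mathbf K$. The network with $a_j=t_jF_{w_j}^\top\mathbf K^\dagger v$ takes the values $v$ on the sample. By the Cauchy--Schwarz inequality,
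\begin{equation}\label{eq:realize}
 \|f\|^2\le\Big(\sum_jt_j\Big)\,v^\top\mathbf K^\dagger v .
\end{equation}
By Carath\'eodory's theorem, every $\mathbf K_\pi$ has this form with $\sum_jt_j=1$. Hence, if $0\preceq\boldsymbol\Gamma\preceq\mathbf K_\pi$, the values $\boldsymbol\Gamma\alpha$ can be fitted at cost at most $(\alpha^\top\boldsymbol\Gamma\alpha)^{1/2}$. In particular, under (A2) any $v$ can be fitted at cost at most $|v|/\sqrt\gamma$. Chebyshev's inequality then gives $M^2\le2n/\gamma$ with probability $1-O(\delta)$. We assume this event below.

\paragraph{Exceptional sample sizes.}
Let $\cK(\tau)$ be the set of positive semidefinite kernels $\Gamma$ such that $\Gamma\preceq K_\pi$ for some $\pi$, $\E\,\Gamma(x,x)\le2$, and the integral operator of $\Gamma$ on $L^2$ has norm at most $\tau$. Define
\[
 J(\tau):=\inf_{\Gamma\in\cK(\tau)}\E\,\frac{\sigma^2(x)}{\lambda+\Gamma(x,x)} .
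\]
This function is non-increasing, with values in $[0,\eta^{-6}]$. Call $n$ \emph{exceptional} if
\begin{equation}\label{eq:exc}
 J(1/(Bn))>J(B/n)+\eta .
\end{equation}
If the $j$th octave contains such an $n$, then $J$ drops by more than $\eta$ on $[2^{-j-1}/B,\,2^{-j}B]$. These intervals overlap at most $2\log_2B+2$ times, so at most $\eta^{-8}$ octaves are affected. Let $\cE$ be the set of $n$ that are exceptional for either value of $Y$. From now on $n\notin\cE$ and $J:=J(B/n)$.

\paragraph{The cost of interpolation.}

\begin{lemma}\label{lem:upper}
With probability $1-O(\eta)$, we have $M^2\le n(J+O(\eta))$.
\end{lemma}
\begin{proof}
We may assume $J\le2/\gamma$. Since $n\notin\cE$, there is $\Gamma\in\cK(1/(Bn))$ with $\E[\sigma^2/D]\le J+2\eta$, where $D(x):=\lambda+\Gamma(x,x)$. Put
\[
 \xi_i:=[y_i]-f^\circ(x_i),\qquad\alpha_i:=\frac{\xi_i}{D(x_i)},\qquad\omega_i:=\sum_{j\ne i}\Gamma(x_i,x_j)\alpha_j .
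\]
By Chebyshev's inequality, $\sum_i\alpha_i^2D(x_i)\le n(J+3\eta)$ with probability $1-O(\eta)$. Given the inputs, the $\alpha_i$ are independent, centered, and bounded by $2\eta^{-4}$. Also $\E\,\Gamma(x_1,x_2)^2\le2/(Bn)$. Hence $\E\omega_i^2\le8\eta^{24}$, and $|\omega|\le\eta^{10}\sqrt n$ with probability $1-O(\eta)$. On these events,
\[
 \alpha^\top\boldsymbol\Gamma\alpha\le\sum_i\alpha_i^2D(x_i)+\alpha\cdot\omega\le n(J+4\eta),
 \qquad|\lambda\alpha|^2\le\lambda n(J+3\eta).
\]
Now write
\[
 y_i=(\boldsymbol\Gamma\alpha)_i+f_0(x_i)+v_i,\qquad
 v_i:=y_i-[y_i]+(f^\circ-f_0)(x_i)+\lambda\alpha_i-\omega_i .
\]
By \eqref{eq:clip}, (A3) and Markov's inequality, $|v|=O(\eta)\sqrt n$ with probability $1-O(\eta)$. Fitting the three terms separately gives $M\le\sqrt{n(J+4\eta)}+\sqrt{\delta n}+O(\eta)\sqrt n$.
\end{proof}

\paragraph{Compression.}
The next lemma is where weakness is used. Every network of moderate cost is close to an affine function of features that can be described with far fewer than $n$ bits.

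\begin{lemma}\label{lem:compress}
There is a non-random set $\cC$ of pairs $(g,\Psi)$ with $\log|\cC|=O(\eta^{16}n)$, where $g$ is a function and $\Psi$ is a feature map whose kernel lies in $\cK(B/n)$, such that the following holds with probability $1-O(\delta)$. Every network with $\|f\|^2\le8n/\gamma$ can be written as
\[
 f=g+\beta\cdot\Psi+e,\qquad(g,\Psi)\in\cC,\qquad|\beta|^2\le\|f\|^2+\eta n,\qquad\|e\|_2+\|e\|_n=O(\eta^2).
\]
\end{lemma}
\begin{proof}
The function $f/\|f\|$ is a convex combination of units. Draw $\ell:=\lceil n\kappa/\eta^4\rceil$ units independently from this combination. Let $f'$ be $\|f\|$ times their average, and put $v:=\bar f-\bar f'\in V$. By (A1), in each of the two norms the expected square of $f-f'-v$ is at most $\|f\|^2\kappa/\ell=O(\eta^4)$. Fix a draw for which both norms are $O(\eta^2)$.

We have $\|v\|_2\le2\|f\|\sqrt n=O(n)$. Round $v$ to a fixed $n^{-3}$-net of the corresponding ball of $V$, and round the parameters $w_1,\dots,w_\ell$ of $f'$ to a fixed $n^{-3}$-net of $\cW$. Let $b_V^2$ be the sum of squares of an orthonormal basis of $V$. With probability at least $1-1/n$ we have $\|b\|_n^2+\|b_V\|_n^2\le2n^2$, and then the rounding error is $O(1/n)$ in both norms. The logarithm of the number of possible $(v,w_1,\dots,w_\ell)$ is $O((k+\ell q)\log n)=O(\delta\eta^{-4}n)$.

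Now $f'=c\cdot\Phi$, where $\Phi:=\ell^{-1/2}(\varphi_{w_1},\dots,\varphi_{w_\ell})$ and $|c|=\|f\|$. The kernel of $\Phi$ is $K_\pi$ for the uniform measure $\pi$ on the $w_j$. Use coordinates in which $\E\,\Phi\Phi^\top$ is diagonal, with entries $\mu_1\ge\mu_2\ge\cdots$. This matrix is the sum of $\E\,\bar\Phi\bar\Phi^\top$, which has rank at most $k$, and a positive semidefinite matrix of trace at most one. Thus $\sum_{l>k}\mu_l\le1$. Also $\mu_1\le n$.

Let $\tau:=B/n$ and $\Psi_l:=\min\{1,\sqrt{\tau/\mu_l}\}\,\Phi_l$. Since $\E|\Psi|^2\le k\tau+1\le2$, the kernel of $\Psi$ lies in $\cK(\tau)$. Write $f'=c'\cdot\Psi$, with $c'_l:=c_l\max\{1,\sqrt{\mu_l/\tau}\}$. If $\mu_l>\tau$, let $z_l$ be $c'_l$ rounded toward zero to an integer. Otherwise let $z_l:=0$. Set
\[
 g:=v+z\cdot\Psi,\qquad\beta:=c'-z .
\]
At most $k+1/\tau$ of the $\mu_l$ exceed $\tau$, so $|\beta|^2\le\|f\|^2+k+n/B$.

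It remains to count the vectors $z$. Their first $k$ entries are at most $n^2$ in absolute value. The others are supported on a fixed set of at most $n/B$ indices, and
\[
 \sum_{l>k}|z_l|\le\sum_{l>k}|c_l|\sqrt{\mu_l/\tau}\le|c|/\sqrt\tau=O(n/\sqrt B).
\]
At most $2^{2r+s}$ vectors in $\mathbb Z^r$ have $\ell_1$ norm at most $s$. The count is therefore $\exp(O(k\log n+n/\sqrt B))$.
\end{proof}

\paragraph{Fitting the points one at a time.}
Fix $(g,\Psi)\in\cC$ and put $D(x):=\lambda+|\Psi(x)|^2$. Let $\psi_i:=(\Psi(x_i),\sqrt\lambda\,\mathbf 1_i)$, where $\mathbf 1_i$ is the $i$th basis vector of $\R^n$, so that $|\psi_i|^2=D(x_i)$. For $\theta=(\beta,r)$, define
\[
 f_\theta:=g+\beta\cdot\Psi,\qquad v_i(\theta):=g(x_i)+\theta\cdot\psi_i,\qquad
 \Delta(\theta):=\E\,\frac{([f_\theta(x)]-f^\circ(x))^2}{D(x)} .
\]
Say that $\theta$ \emph{fits} point $i$ if $v_i(\theta)=y_i$ in part (i), or if $y_iv_i(\theta)\ge1$ in part (ii).

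Let $\hat\theta_j$ be the vector of least norm that fits the first $j$ points. It exists because the $\psi_i$ are linearly independent. Since it is the projection of the origin onto a convex set,
\begin{equation}\label{eq:pyth}
 |\theta|^2\ge|\hat\theta_j|^2+|\theta-\hat\theta_j|^2\quad\text{whenever $\theta$ fits the first $j$ points.}
\end{equation}
In part (ii) we also use the sequence
\[
 \tilde\theta_0:=0,\qquad\tilde\theta_i:=\tilde\theta_{i-1}+\alpha_iy_i\psi_i,\qquad
 \alpha_i:=\frac{(1-y_iv_i(\tilde\theta_{i-1}))_+}{D(x_i)} .
\]
For either sequence $(\theta_i)$, the vector $\theta_{i-1}$ depends only on the first $i-1$ points and lies in the span of $\psi_1,\dots,\psi_{i-1}$. In particular $v_i(\theta_{i-1})=f_{\theta_{i-1}}(x_i)$.

We claim that, with probability $1-O(\eta)$, the following hold for all pairs in $\cC$, for both sequences, and for all $j\le n$:
\begin{gather}
 \sum_{i\le j}\frac{([y_i]-[f_{\theta_{i-1}}(x_i)])^2}{D(x_i)}\ \ge\ jJ+\sum_{i\le j}\Delta(\theta_{i-1})-\eta n,\label{eq:E1}\\
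 \#\{i:\alpha_i<\gamma\sqrt\rho/2\}\ \le\ 4\sqrt\rho\,n+\frac4{\gamma^2\sqrt\rho}\sum_{i\le n}\Delta(\tilde\theta_{i-1})\qquad\text{in part (ii)},\label{eq:E2}\\
 \E\min\{|\beta\cdot\Psi|,1\}\ \le\ \frac1n\sum_{i\le n}\min\{|\beta\cdot\Psi(x_i)|,1\}+7\rho^{1/4}\qquad\text{if }|\beta|^2\le\sqrt\rho\,n.\label{eq:E3}
\end{gather}

The summands on the left of \eqref{eq:E1} lie in $[0,4\eta^{-6}]$. Their conditional means are $\E[\sigma^2/D]+\Delta(\theta_{i-1})\ge J+\Delta(\theta_{i-1})$. By the maximal Azuma inequality, \eqref{eq:E1} fails with probability at most $\exp(-\eta^{14}n/32)$.

For \eqref{eq:E2}, note that $\alpha_i\ge\gamma\sqrt\rho/2$ whenever $D(x_i)\le\rho^{-1/2}$ and $|[f_{\tilde\theta_{i-1}}(x_i)]-f^*(x_i)|\le\gamma/2$, because $|f^*|\le1-\gamma$. Markov's inequality gives
\begin{equation}\label{eq:D}
 \Pr[D(x)>\rho^{-1/2}]\le3\sqrt\rho .
\end{equation}
So the $i$th event in \eqref{eq:E2} has conditional probability at most $3\sqrt\rho+4\Delta(\tilde\theta_{i-1})/(\gamma^2\sqrt\rho)$, and Azuma's inequality applies again.

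For \eqref{eq:E3}, symmetrization and contraction bound the expected supremum of the difference of the two means by $4\rho^{1/4}(\E|\Psi|^2)^{1/2}\le6\rho^{1/4}$. Then apply the bounded differences inequality. Each of \eqref{eq:E2} and \eqref{eq:E3} fails with probability at most $\exp(-\eta^2n/2)$. The claim follows by a union bound, since $\log|\cC|=O(\eta^{16}n)$.

\paragraph{Comparing the costs.}
Let $f$ be any network as in the theorem. Apply Lemma~\ref{lem:compress}, and put $\theta:=(\beta,r)$ with $r_i:=e(x_i)/\sqrt\lambda$. Then $v_i(\theta)=f(x_i)$, so $\theta$ fits all the points. By Lemma~\ref{lem:upper},
\begin{equation}\label{eq:top}
 |\theta|^2\le M^2+O(\eta)n\le n(J+O(\eta)).
\end{equation}
In either part, the distance from a number $t$ to the values allowed at point $i$ is at least $|[y_i]-[t]|$. Hence $|\hat\theta_i-\hat\theta_{i-1}|^2$ is at least the $i$th summand in \eqref{eq:E1}. With \eqref{eq:pyth}, this gives
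\begin{equation}\label{eq:bottom}
 |\theta|^2\ge|\hat\theta_j|^2\ge jJ+\sum_{i\le j}\Delta(\hat\theta_{i-1})-\eta n\qquad(j\le n).
\end{equation}
Take $j=n$. Since $|\theta|^2=O(n)$, we get $J=O(1)$. Comparing with \eqref{eq:top}, we get $\sum_{i\le n}\Delta(\hat\theta_{i-1})=O(\eta)n$. We can therefore fix an index $j$ with $(1-\rho)n\le j<n$ and $\Delta(\hat\theta_j)=O(\eta/\rho)$. By \eqref{eq:pyth}, \eqref{eq:top} and \eqref{eq:bottom},
\begin{equation}\label{eq:close}
 |\theta-\hat\theta_j|^2\le(n-j)J+O(\eta)n=O(\rho)n .
\end{equation}

Write $h:=f_{\hat\theta_j}$. By \eqref{eq:D}, $\E\min\{([h]-f^\circ)^2,1\}\le3\sqrt\rho+\Delta(\hat\theta_j)/\sqrt\rho=O(\sqrt\rho)$. Wherever $|f^*|\le Y-\gamma$, we have $\min\{|h-f^*|,1\}\le|[h]-f^*|/\gamma$. That condition holds everywhere in part (ii), and with probability at least $1-\eta$ in part (i). Using \eqref{eq:clip}, we obtain
\begin{equation}\label{eq:hgood}
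 \err(h)=O(\sqrt\rho).
\end{equation}

\paragraph{The constraints are nearly tight.}
We next show that
\begin{equation}\label{eq:agree}
 \sum_{i\le j}\min\{|v_i(\theta)-v_i(\hat\theta_j)|,1\}=O(\sqrt\rho)n .
\end{equation}
In part (i) the sum is zero. In part (ii), let $\theta'$ fit the first $j'$ points, with slacks $s_i:=y_iv_i(\theta')-1\ge0$. Expanding the square gives
\[
 |\theta'-\tilde\theta_{i-1}|^2-|\theta'-\tilde\theta_i|^2=\alpha_i^2D(x_i)+2\alpha_is_i .
\]
The term $\alpha_i^2D(x_i)$ is at least the $i$th summand in \eqref{eq:E1}. Summing over $i$,
\[
 |\theta'|^2\ge j'J+\sum_{i\le j'}\Delta(\tilde\theta_{i-1})+2\sum_{i\le j'}\alpha_is_i-\eta n .
\]
First take $\theta'=\theta$ and $j'=n$. Then \eqref{eq:top} gives $\sum_i\Delta(\tilde\theta_{i-1})=O(\eta)n$, so the count in \eqref{eq:E2} is $O(\sqrt\rho)n$. Next take $j'=j$ and $\theta'\in\{\theta,\hat\theta_j\}$. Both vectors obey \eqref{eq:top}, so $\sum_{i\le j}\alpha_is_i=O(\rho)n$. These two facts give $\sum_{i\le j}\min\{s_i,1\}=O(\sqrt\rho)n$ for both vectors, which proves \eqref{eq:agree}.

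\paragraph{Conclusion.}
Write $\theta-\hat\theta_j=(\beta',r')$. Then $f_\theta-h=\beta'\cdot\Psi$, and
\[
 \beta'\cdot\Psi(x_i)=v_i(\theta)-v_i(\hat\theta_j)-\sqrt\lambda\,r_i' .
\]
By \eqref{eq:close}, \eqref{eq:agree} and $n-j\le\rho n$, the empirical mean of $\min\{|\beta'\cdot\Psi|,1\}$ is $O(\sqrt\rho)$. By \eqref{eq:close} we may apply \eqref{eq:E3}, so $\E\min\{|f_\theta-h|,1\}=O(\rho^{1/4})$. Finally, $\|f-f_\theta\|_2=O(\eta^2)$. Together with \eqref{eq:hgood}, this gives $\err(f)=O(\rho^{1/4})\le\varepsilon$. The total failure probability is $O(\eta)\le\varepsilon$. \qed

\subsection{Width}

Theorem~\ref{thm:main} allows nearly minimal cost. It therefore applies to the least norm network of a given finite width, once that width is large enough.

\begin{proposition}\label{prop:width}
On the events in \textup{(A1)} and \textup{(A2)}, for every $m\ge\delta^{-5}(k+n\kappa)\log n$ there is an interpolating network of width $m$ and cost at most $(1+\delta)M$.
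\end{proposition}

The proof is in Appendix~\ref{app:width}.

\section{Convolutional model}

An input $x\in\R^d$ has $p$ patches $x^{(1)},\dots,x^{(p)}\in\R^q$. Each patch is a subvector of $x$, and each coordinate belongs to at most $\nu$ patches. A network with $m$ channels and its squared weight norm are
\[
 f(x)=\sum_{j=1}^m\sum_{t=1}^pa_{jt}\,(w_j\cdot x^{(t)}+b_j)_+,\qquad
 N(f):=\sum_{j=1}^m\big(|a_j|^2+|w_j|^2+b_j^2\big).
\]
A \emph{least norm} network minimizes $N$ at width $m$ subject to $f(x_i)=y_i$ for all $i$. A \emph{maximum margin} network minimizes it subject to $y_if(x_i)\ge1$ for all $i$.

We assume $x=x^0+sz$, where $z$ is an independent standard normal vector and $s\in(0,1]$ is a constant, which may be small. The law of $x^0$ is any mixture of $k$ components. Each component has its mean in $[-1,1]^d$ and satisfies $\Pr[|F-\E F|>t]\le2e^{-t^2/2}$ for all $1$-Lipschitz $F$. For example, a component may be a single image, or the output of any $1$-Lipschitz generator applied to Gaussian noise. The law of $y$ given $x$ is arbitrary, with $\E y^4\le1$.

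\begin{theorem}\label{thm:cnn}
For all $\varepsilon\in(0,1/2]$, $s\in(0,1]$ and $L\ge1$, there is $A=A(\varepsilon,s,L)$ with the following property. Each model as above has a set $\cE$ covered by at most $A$ octaves. Suppose that $n\notin\cE$, that
\[
 p\ge A\nu q\log n,\qquad A(p+k)\log n\le n\le q^L,\qquad m\ge A\Big(k+\frac{\nu n}p\Big)\log n,
\]
and that some network $f_0$ of any width has $\|f_0-f^*\|_2\le1/A$ and $N(f_0)\le\sqrt{n/p}\,/A$. Then, with probability at least $1-\varepsilon$, least norm networks of width $m$ exist and all satisfy $\err(f)\le\varepsilon$. If $y\in\{\pm1\}$ and $|f^*|\le1-\varepsilon$, the same holds for maximum margin networks.
\end{theorem}

For instance, take $p=q^2$ disjoint patches, so that $d=q^3$, and keep $k$ bounded. The theorem covers sample sizes from below $d$ up to any fixed power of $d$. This range contains on the order of $\log d$ octaves, and at most $A$ of them are excluded. The network needs only $O(n\log n)$ parameters, whereas fewer than $n$ cannot interpolate generic real labels. The second descent is thus complete within a logarithmic factor of the interpolation threshold.

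\begin{proof}
Use the dictionary $\varphi_{(w,b)}(x):=cp^{-1/2}\big((w\cdot x^{(t)}+b)_+\big)_{t\le p}$, where $(w,b)$ ranges over the unit sphere of $\R^{q+1}$ and $c$ is a small absolute constant. By homogeneity, a network has cost at most $\sqrt p\,N(f)/(2c)$, with equality after rescaling each channel. So minimizing $N$ minimizes the cost, and (A3) holds.

Append the mixture label to the input, drawing it independently of $y$ given $x$. This does not change $f^*$. Let $V$ be the space of functions of the label, so that a bar denotes the mean within a component. Each coordinate of $\varphi_{(w,b)}$ is $cp^{-1/2}$-Lipschitz in $x$, which gives $\E|\varphi-\bar\varphi|^2\le1$. Each unit $u$ is $\sqrt{\nu/p}$-Lipschitz, so $u-\bar u$ is sub-Gaussian with scale $C\sqrt{\nu/p}$. The envelope in (A1) can be taken with second moment at most $Cq\le n$. Bernstein's inequality and a union bound over an $n^{-3}$-net of the parameters $(a,w,b)$ give
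\[
 \sup_u\|u-\bar u\|_n^2\le\frac{C\nu}p\Big(1+\frac{(p+q)\log n}n\Big)
\]
with probability at least $1-C/n$. Hence (A1) holds with $\kappa=C'\nu/p$. Lemma~\ref{lem:gram} in Appendix~\ref{app:gram}, applied to each patch, gives (A2) for some $\gamma\le\varepsilon$ depending only on $\varepsilon,s,L$.

By Proposition~\ref{prop:width}, least norm networks of width $m$ exist and have cost at most $(1+\delta)M$. The same is true of maximum margin networks, because an interpolant of $\pm1$ labels has unit margin. Now apply Theorem~\ref{thm:main} with $\varepsilon/2$.
\end{proof}

\section{Multi-task model}

In the second model, an input is a pair $(x,t)$, where $x\in\R^d$ and the task $t$ is uniform on $\{1,\dots,p\}$. The network is fully connected and has one output head for each task:
\[
 f(x,t)=\sum_{j=1}^ma_{jt}\,(w_j\cdot x+b_j)_+ .
\]
The squared weight norm $N$ and the two estimators are defined as before. Again $x=x^0+sz$ and $\E y^4\le1$, but no isoperimetry is needed. Given $t$, the vector $x^0$ may have any law with $\E\exp((u\cdot x^0)^2)\le2$ for all unit vectors $u$.

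\begin{theorem}\label{thm:multi}
The statement of Theorem~\ref{thm:cnn} holds for the multi-task model, with its size conditions replaced by
\[
 \min\{p,\,n/d\}\ge Ad\log n,\qquad p\le n\le d^L,\qquad m\ge A\Big(d+\frac np\Big)\log n,\qquad N(f_0)\le\sqrt n/A .
\]
\end{theorem}
\begin{proof}
Take $\varphi_{(w,b)}(x,t):=c\,(w\cdot x+b)_+\mathbf 1_t$ and $V:=\{0\}$. Then $\E|\varphi|^2\le1$, and every unit has $\|u\|_2^2\le1/p$. Let $X_t$ be the matrix with rows $(x_i,1)$ for the samples of task $t$. Every unit has $\|u\|_n^2\le\max_t\|X_t\|_{\mathrm{op}}^2/n$. With probability at least $1-C/n$, each task has at most $C(n/p+\log n)$ samples and $\|X_t\|_{\mathrm{op}}^2\le C(n/p+d+\log n)$, by the usual net bound for independent sub-Gaussian rows. Since $\log n\le d$ when $A$ is large, (A1) holds with $\kappa=C'(1/p+d/n)$.

For the measure in Lemma~\ref{lem:gram}, the Gram matrix here is $c^2$ times a block diagonal part of the matrix in that lemma. This gives (A2). The rest is as in Theorem~\ref{thm:cnn}.
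\end{proof}

As an example, let $x$ be standard normal, and suppose that each $f^*(\cdot,t)$ is a bounded Lipschitz function of the same few unknown linear forms. One set of hidden units then approximates all the tasks, with $N(f_0)=O(\sqrt p)$. When $p\ge d^2\log n$, the size conditions allow a large constant number of samples per task, however large $d$ is. No single task can identify the features from so few samples, so the network must learn them jointly.

With symmetry we can also say where the exceptional sizes are.

\begin{proposition}\label{prop:gauss}
In Theorem~\ref{thm:multi}, let $x$ be standard normal, and let $y\in\{\pm1\}$ with $|f^*|$ constant. For each integer $r\ge0$ there is $A'=A'(\varepsilon,L,r)$ such that $n\notin\cE$ whenever
\[
 A'pd^r\le n\le pd^{r+1}/A' .
\]
\end{proposition}

The condition on $y$ means that the labels are flipped at a constant rate. The proof is in Appendix~\ref{app:gauss}.

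\section{Discussion}

Weak features remain safe for interpolation when they are learned. A wide network could use its first layer to store the noise. When the units are weak, however, every network of moderate norm is close to one whose first layer carries few bits. What remains is a linear problem, and the monotonicity of $J$ shows that it can be harmful at only a few scales. The same network thus finds the few relevant features, as prescient selection would, and spreads the noise harmlessly over many others.

The results have limits. They concern global minimizers and near-minimizers of the norm, and say nothing about the time needed to find them; see~\cite{CB} for the link between gradient flow and the maximum margin network. They control a truncated loss, and they require the target to be approximable at moderate cost. Most importantly, they do not cover fully connected networks with a single output. There $q\kappa$ is large and Lemma~\ref{lem:compress} is not available. We do not know whether the same conclusion holds for those networks on general data.

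\appendix

\section{Proof of Proposition~\ref{prop:width}}\label{app:width}

Let $\mathbf y$ be the vector of labels, which we may assume is nonzero, and let $\zeta:=\delta/5$. Choose an interpolant $f$ with $\|f\|\le(1+\zeta)M$. Let $\pi_1$ give mass $|a_j|/\|f\|$ to $w_j$. By the Cauchy--Schwarz inequality, $\mathbf y\mathbf y^\top\preceq\|f\|^2\mathbf K_{\pi_1}$. Put $\pi:=(1-\zeta)\pi_1+\zeta\pi_0$ and $\mathbf K:=\mathbf K_\pi$. Then
\[
 \mathbf K\succeq\zeta\gamma I,\qquad\mathbf y^\top\mathbf K^{-1}\mathbf y\le\|f\|^2/(1-\zeta).
\]

Let $Z_w:=\mathbf K^{-1/2}F_w$, so that $\int Z_wZ_w^\top d\pi=I$. Let $\Pi$ be the orthogonal projection onto the image under $\mathbf K^{-1/2}$ of the sample values of $V$. Its rank is at most $k$. By (A1), $F_w$ is within $\sqrt{n\kappa}$ in operator norm of a matrix whose columns are sample values of functions in $V$. Hence
\[
 \|Z_w\|_{\mathrm{op}}^2\le h(w):=\|\Pi Z_w\|_F^2+\frac{n\kappa}{\zeta\gamma},\qquad
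 H:=\int h\,d\pi\le k+\frac{n\kappa}{\zeta\gamma}.
\]

Put $t(w):=2H/(H+h(w))\le2$, and draw $w_1,\dots,w_m$ independently from the probability measure $d\pi/t$. The matrices $t(w_j)Z_{w_j}Z_{w_j}^\top$ are positive semidefinite, with mean $I$ and norm at most $2H$. By the matrix Chernoff inequality~\cite[Theorem~1.1]{Tro}, their average is at least $(1-\zeta)I$ except with probability $n\exp(-\zeta^2m/(4H))\le1/n$. By Hoeffding's inequality, the average of the $t(w_j)$ is at most $1+\zeta$ except with probability $\exp(-\zeta^2m/2)\le1/n$.

Fix a draw with both properties, and apply \eqref{eq:realize} with $t_j=t(w_j)/m$. This gives an interpolant of width $m$ with squared cost at most $(1+\zeta)^3(1-\zeta)^{-2}M^2\le(1+\delta)^2M^2$. \qed

\section{Memorization by ReLU units}\label{app:gram}

\begin{lemma}\label{lem:gram}
Let $x_i=x_i^0+sz_i\in\R^q$ for $i\le n\le q^L$, where the $z_i$ are independent standard normal vectors, independent of the $x_i^0$. Suppose that $\Pr[|x_i^0|>C_0\sqrt q]\le e^{-q}$. Let $w$ be uniform on the unit sphere. There is $\gamma=\gamma(s,L,C_0)>0$ such that, for large $q$,
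\[
 \big(\E_w(w\cdot x_i)_+(w\cdot x_j)_+\big)_{i,j\le n}\succeq\gamma I
\]
with probability at least $1-\exp(-q^{1/4})$.
\end{lemma}

In both models, the condition on $|x_i^0|$ holds with an absolute constant $C_0$, by a net argument over linear forms.

\begin{proof}
Let a hat denote normalization to unit length. With the stated probability, for all $i\ne j$,
\[
 c\sqrt q\le|x_i|\le C\sqrt q,\qquad\hat z_i\cdot\hat x_i\ge c,\qquad
 |\hat z_i\cdot\hat x_j|,\ |\hat z_i\cdot\hat z_j|\le q^{-1/3},
\]
where $c,C>0$ depend on $s$ and $C_0$. The $(i,j)$ entry of the matrix equals
\[
 \frac{|x_i||x_j|}q\sum_{r\ge0}c_r^2\,(\hat x_i\cdot\hat x_j)^r,
\]
where the $c_r$ are the Hermite coefficients of the ReLU. Every term is a positive semidefinite kernel, and $c_r\ne0$ for even $r$.

Fix an even $r>3L$. Let $X$ and $Z$ have columns $\hat x_i^{\otimes r}$ and $\hat z_i^{\otimes r}$. The off-diagonal parts of $Z^\top X$ and $Z^\top Z$ have operator norm at most $nq^{-r/3}$, which tends to zero. For large $q$, it follows that $\|Z\|_{\mathrm{op}}\le2$ and $\sigma_{\min}(Z^\top X)\ge c^r/2$. Hence $X^\top X\succeq(c^{2r}/16)I$, and the $r$th term gives the bound.
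\end{proof}

\section{Proof of Proposition~\ref{prop:gauss}}\label{app:gauss}

We show that \eqref{eq:exc} fails. Here $\sigma^2$ is a constant at most one. Take $\Gamma\in\cK(B/n)$. Average it over rotations of $x$, permutations of the tasks, and the sign changes $\Gamma\mapsto\epsilon_t\epsilon_{t'}\Gamma$. Each operation preserves the convex set $\cK(B/n)$. By Jensen's inequality, averaging does not increase the objective that defines $J$. We may therefore assume that $\Gamma$ consists of $p$ identical rotation invariant blocks.

Split $\Gamma=\Gamma_{\le}+\Gamma_{>}$ according to whether the spherical harmonic degree in $x/|x|$ is at most $r$ or greater than $r$. Both parts are positive semidefinite. Every nonzero eigenvalue of $\Gamma_>$ has multiplicity at least $c_rpd^{r+1}$, for a constant $c_r>0$. Since its trace is at most two, $\Gamma_>\in\cK(1/(Bn))$ when $A'$ is large.

Functions of $(x/|x|,t)$ of degree at most $r$ form a space of dimension at most $C_rpd^r$. The trace of $\Gamma$ on this space is at most $C_rpd^rB/n$. Replacing $x$ by $\sqrt d\,x/|x|$ changes $\varphi_{(w,b)}$ by at most $C/d$ in mean square. Since $\Gamma\preceq K_\pi$, its trace on the orthogonal complement of all functions of $(x/|x|,t)$ is thus at most $C/d$. Therefore
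\[
 \tr\Gamma_\le\le\frac{C_rB}{A'}+\frac Cd .
\]
The hypothesis implies $d\ge A'^2$, so this is at most $\lambda^2\eta$ for large $A'$. Replacing $\Gamma$ by $\Gamma_>$ raises the objective by at most $\lambda^{-2}\tr\Gamma_\le\le\eta$. Hence $J(1/(Bn))\le J(B/n)+\eta$. \qed

\end{document}
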